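\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{tm}{Theorem}
\newtheorem{la}{Lemma}[section]
\newtheorem{cy}{Corollary}
\newtheorem{pn}{Proposition}
\theoremstyle{definition}
\newtheorem{as}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\I}{\mathcal I}

\begin{document}
\title{Limits of Tests for High Dimensional Binary Regression\\ with Nuisance Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far the $U$-statistic test of Chen and Guo (2014) can be improved for a binary response. The $p$ tested covariates are taken to be independent of a fixed number of bounded nuisance covariates, one of which is continuous and has a nonzero coefficient. Let $t$ be the variance of the tested part of the linear predictor. For analytic links, Gaussian tested covariates without dominant eigenvalues, and $t\to0$, we find the exact envelope of the power averaged over directions. The $U$-statistic attains it under the probit link. Under every other link it falls short once the effective dimension reaches the order of $n$, and the envelope is attained by restoring the diagonal terms that the statistic omits.

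We then allow unknown factor designs with excess kurtosis at most $\Delta$. For the logistic link and $\Delta>6/5$, put $t_\Delta=4\pi^2/(5\Delta-6)$. One test detects all signals with $n^{-1/2}\ll t\le T$, for any fixed $T<t_\Delta$, in every dimension. If $p/n^2\to\infty$, no test has nontrivial worst-case power at any $t\ge t_\Delta$. Thus weak signals are detectable while strong ones need not be. The transition occurs below $t_\Delta$, at a distance of exact order $(\log\log n)^3/(\log n)^{2\phi}$, where $\phi^2=(5\Delta-6)/(5\Delta+6)$.

\medskip\noindent{\bf Key words}: Bridge Distribution; Detection Boundary; Link Function; Nuisance Parameter; Power Envelope; $U$-statistics.
\end{abstract}

\section{INTRODUCTION}

A common task in genetic studies is to decide whether a large set of covariates affects a binary outcome, after adjusting for a few variables such as age and gender. Goeman et al.\ (2011) approached it with a ratio of two quadratic forms in the residuals, whose denominator collects the diagonal terms of the numerator. Chen and Guo (2014), published as Guo and Chen (2016), argued that this denominator brings noise and no signal, and kept only the off-diagonal $U$-statistic. Their test has since been extended to high dimensional nuisance parameters (Chen et al., 2023; Yang et al., 2022). In their analysis the relevant feature of a link is whether its inverse is bounded, so the logistic and probit models are treated alike.

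Whether another test can do better is well understood for Gaussian linear regression. Ingster et al.\ (2010) showed that, with known error variance, the detection boundary for the squared norm of a dense coefficient vector is $\min(p^{1/2}/n,\,n^{-1/2})$. The first term is attained by a $U$-statistic and the second by the sum of squared responses. A binary response has no free variance to supply such a second term. Indeed, in a study of private and non-private detection, Hung (2026) showed that a nuisance intercept absorbs the leading change in the marginal law of the response exactly when the response is two-valued. Kong and Valiant (2018) showed that order $p^{1/2}$ observations are needed to estimate the signal strength in an isotropic Gaussian logistic model. Mukherjee et al.\ (2015) and Ma et al.\ (2021) obtained detection boundaries for binary regression under sparsity of the design or of the coefficients.

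In this paper we show that one informative continuous nuisance covariate, independent of the tested covariates, changes the problem. Write $t$ for the variance of the tested part of the linear predictor. We have three findings.

First, for Gaussian designs, analytic links and $t\to0$, the envelope of the direction-averaged power is $\Phi\{-z_\alpha+(a^2+b^2)^{1/2}\}$. Here $a$ is the signal-to-noise ratio of Chen and Guo's test, and $b$ is a multiple of $n^{1/2}t$ that does not involve $p$. The multiple is zero for the probit link and for no other. Their test is therefore exactly optimal in the probit model. In the logistic model it can have trivial power while the optimal power is arbitrarily close to one.

Second, for factor designs of the kind they use, detectability is not monotone in $t$. For self-decomposable analytic links we find an explicit constant $t_\Delta$, determined by the link and a bound $\Delta$ on the excess kurtosis of the factors. Signals with $t\gg n^{-1/2}$ that stay bounded and away from $t_\Delta$ on the lower side are detectable in every dimension. At and above $t_\Delta$ they are undetectable in the worst case when $p/n^2\to\infty$. Third, for the logistic link with $\Delta>6/5$, we determine the exact order of the gap between this upper transition and $t_\Delta$. We are not aware of an earlier detection window of this kind.

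Several ingredients are known. Averaging over an omitted normal covariate preserves the probit model and distorts the logistic one (Zeger et al., 1988), and such distortions can be tested (Pregibon, 1980). Our optimal statistic is a version of the variance component score statistic of le Cessie and van Houwelingen (1995) and Lin (1997); Goeman et al.\ (2006) studied the optimality of such statistics against infinitesimal alternatives. The omitted effects that do preserve a link are the bridge distributions of Wang and Louis (2003). Hiding a non-Gaussian variable in a random direction follows Diakonikolas et al.\ (2017). Pairing moment matching with polynomial approximation goes back to Lepski et al.\ (1999); see Wu and Yang (2020) for the use of Gauss quadrature.

Section 2 fixes the model. Section 3 gives the power envelope, and Section 4 a test that attains it. Section 5 treats unknown factor designs, and Section 6 discusses limitations. The proofs are in the Appendix.

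\section{MODEL AND EXISTING TEST}

We observe $n$ independent copies of $(W,X,Y)$, where $Y\in\{0,1\}$ and
\begin{equation}\label{model}
\pr(Y=1\mid W,X)=g(W^\T\gamma+X^\T\beta).
\end{equation}
The nuisance covariate $W$ has fixed dimension $q\ge2$. The tested covariate $X$ has dimension $p=p_n$, mean zero and covariance $\Sigma$. We test $H_0:\beta=0$ at a fixed level $\alpha\in(0,1)$, and measure the signal by
\[
t=\operatorname{var}(X^\T\beta)=\beta^\T\Sigma\beta .
\]
Fix $R>1$, and let $\Theta=\{\gamma:\|\gamma\|\le R\}$ and $\Theta_1=\{\gamma\in\Theta:|\gamma_2|\ge1/R\}$, where $\gamma_2$ is the second coordinate. The next two assumptions are in force throughout.

\begin{as}\label{asW}
The law of $W$ does not depend on $n$ and has bounded support. Its first coordinate is $1$, and $E(WW^\T)$ is nonsingular. There are a nondegenerate segment $S$ parallel to the second axis and a constant $c_0>0$ such that $\pr(\|W-w\|\le s)\ge c_0s^q$ for $w\in S$ and $0<s\le1$.
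\end{as}

\begin{as}\label{asg}
The function $g$ is a distribution function with $g'>0$ on $\mathbb R$. It extends to a bounded holomorphic function on a strip around the real axis.
\end{as}

Assumption \ref{asW} asks for one continuous nuisance covariate; the others may be discrete. Assumption \ref{asg} covers the logistic, probit and complementary log-log links. We call the link probit if $g$ is any normal distribution function.

Define
\[
\psi=\frac{g'}{g(1-g)},\qquad \omega=g'\psi,\qquad h=\frac{g''}{2g'}.
\]
Let $\hat\gamma$ maximize the null likelihood over $\Theta$, and put $\hat\eta_i=W_i^\T\hat\gamma$ and $\hat e_i=\{Y_i-g(\hat\eta_i)\}\psi(\hat\eta_i)$. The test of Chen and Guo (2014, Section 5) rejects when $\widetilde U_n>z_\alpha(2\widehat R_n)^{1/2}$, where $z_\alpha=\Phi^{-1}(1-\alpha)$ and
\[
\widetilde U_n=\frac1n\sum_{i\ne j}\hat e_i\hat e_jX_i^\T X_j,\qquad
\widehat R_n=\frac1{n(n-1)}\sum_{i\ne j}\hat e_i^2\hat e_j^2(X_i^\T X_j)^2 .
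\]
The diagonal part that it leaves out is $A_n=n^{-1}\sum_i\hat e_i^2\|X_i\|^2$.

\section{THE POWER ENVELOPE}

If $U\sim N(0,t)$, then $Eg(\eta+U)=g(\eta)+tg'(\eta)h(\eta)+O(t^2)$. Some of this change can be absorbed by moving $\gamma$. To measure the rest, define
\[
\I(\gamma)=E\,\omega(W^\T\gamma),\qquad
\kappa(\gamma)=\min_{c\in\mathbb R^q}E\bigl[\omega(W^\T\gamma)\{h(W^\T\gamma)-W^\T c\}^2\bigr],
\]
and let $c(\gamma)$ be the minimizer. All three are continuous in $\gamma$.

\begin{pn}\label{pn1}
Let $\gamma_2\ne0$. Then $\kappa(\gamma)=0$ if and only if the link is probit.
\end{pn}

Let $d=\tr^2(\Sigma)/\tr(\Sigma^2)$ be the effective dimension, which equals $p$ when $\Sigma=\mathbb I_p$.

\begin{as}\label{asX}
$X\sim N(0,\Sigma)$ is independent of $W$, and $\tr(\Sigma^4)=o\{\tr^2(\Sigma^2)\}$.
\end{as}

\begin{as}\label{asloc}
The nuisance parameter $\gamma_n$ converges to a point $\gamma$ with $\|\gamma\|<R$ and nonzero second coordinate. The signal satisfies $0<t_n\to0$. With $\I=\I(\gamma)$ and $\kappa=\kappa(\gamma)$,
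\[
a_n=\frac{\I\,nt_n}{(2d)^{1/2}}\to a<\infty,\qquad b_n=(\kappa n)^{1/2}t_n\to b<\infty .
\]
\end{as}

Let $\Pi_n$ be the law of $t_n^{1/2}\xi/(\xi^\T\Sigma\xi)^{1/2}$, where $\xi\sim N(0,\mathbb I_p)$. Under $\Pi_n$ the direction of $\beta$ is uniform and the signal is exactly $t_n$. The \emph{average power} of a test is its rejection probability at $(\gamma_n,\beta)$, integrated against $\Pi_n$. A test has \emph{asymptotic level $\alpha$ at $\gamma$} if its rejection probability at $(\gamma_n',0)$ is at most $\alpha+o(1)$ whenever $\gamma_n'\to\gamma$.

\begin{tm}\label{tm1}
Under Assumptions \ref{asX} and \ref{asloc}, every test of asymptotic level $\alpha$ at $\gamma$ has average power at most
\begin{equation}\label{env}
\Phi\bigl\{-z_\alpha+(a^2+b^2)^{1/2}\bigr\}+o(1).
\end{equation}
The test may depend on $\Sigma$, on $t_n$ and on the law of $W$.
\end{tm}

\section{A TEST THAT KEEPS THE DIAGONAL}

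Put
\[
D_n=\frac2n\sum_{i=1}^n\hat e_i\,h(\hat\eta_i)\|X_i\|^2 .
\]
For the logistic link $\psi=1$ and $2h=1-2g$, so that
\[
D_n=A_n-\frac1n\sum_{i=1}^n g(\hat\eta_i)\{1-g(\hat\eta_i)\}\|X_i\|^2 .
\]
In this case $D_n$ is the omitted term $A_n$, centered at its fitted null mean. Let $\hat\kappa$ be $\kappa(\hat\gamma)$ computed from the empirical law of $W$, and let $\hat\tau=n^{-1}\sum_i\|X_i\|^2$. We reject $H_0$ when
\begin{equation}\label{Tn}
\widetilde U_n+D_n>z_\alpha\bigl(2\widehat R_n+4\hat\kappa\hat\tau^2/n\bigr)^{1/2}.
\end{equation}

\begin{tm}\label{tm2}
Under Assumptions \ref{asX} and \ref{asloc}, the test \eqref{Tn} and the test of Chen and Guo both have asymptotic level $\alpha$ at $\gamma$. Their average powers converge to
\[
\Phi\bigl\{-z_\alpha+(a^2+b^2)^{1/2}\bigr\}\qquad\text{and}\qquad\Phi(-z_\alpha+a),
\]
respectively.
\end{tm}

If $\Sigma=\mathbb I_p$, both tests have constant power on the sphere $\|\beta\|^2=t_n$, by rotation invariance. Then \eqref{env} is also the exact maximin power on that sphere. Since $b_n^2/a_n^2=2\kappa d/(\I^2n)$, the following corollary is immediate.

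\begin{cy}
Suppose Assumptions \ref{asX} and \ref{asloc} hold with $a+b>0$. The test of Chen and Guo attains the envelope if and only if the link is probit or $d/n\to0$. If the link is not probit and $d/n\to\infty$, its average power tends to $\alpha$, while that of \eqref{Tn} tends to $\Phi(-z_\alpha+b)$.
\end{cy}

For the test with nuisance parameters, Chen and Guo (2014, Assumption 5.1) require $\tr(\Sigma^4)=O\{n^{-1}\tr^2(\Sigma^2)\}$. H\"older's inequality gives $d\ge\tr^2(\Sigma^2)/\tr(\Sigma^4)$, so $d/n$ is then bounded away from zero. Under their trace condition, the probit is the only link for which their test attains the envelope.

\section{TESTS UNDER UNKNOWN FACTOR DESIGNS}

We now drop normality and no longer require $t\to0$. Fix $\Delta\ge0$. Let $\mathcal A(t)$ be the set of laws \eqref{model} with $\gamma\in\Theta_1$, signal $t$, and
\[
X=\Gamma Z,\qquad Ez_j=0,\quad Ez_j^2=1,\quad Ez_j^4\le3+\Delta .
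\]
Here $\Gamma$ is any matrix with $p$ rows, and the components $z_j$ of $Z$ are independent of each other and of $W$. This is modeled on Assumption 3.1 of Chen and Guo (2014). We use $\Delta$ as an upper bound and not as a common value, and we do not bound the conditional variance of $Y$ from below under the alternative. By additivity of cumulants, $U=X^\T\beta$ satisfies
\begin{equation}\label{mom}
EU=0,\qquad EU^2=t,\qquad EU^4\le(3+\Delta)t^2 .
\end{equation}
The null hypothesis allows any $\gamma\in\Theta$ and any law of $X$ given $W$. Our lower bounds use the level of a test only when $X\sim N(0,\mathbb I_p)$ independently of $W$.

\begin{as}\label{assd}
The function $g$ is the distribution function of a variable $\varepsilon$ with mean zero, variance $\sigma^2$ and finite excess kurtosis $\Delta_g$. Moreover $\varepsilon$ is self-decomposable: for every $\phi\in(0,1)$ there is a variable $B_\phi$, independent of $\varepsilon$, such that $\varepsilon-B_\phi$ has the law of $\varepsilon/\phi$.
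\end{as}

The intercept makes the centering harmless. The normal, logistic and Gumbel laws are self-decomposable, and self-decomposable laws are infinitely divisible (Steutel and van Harn, 2004). Hence $\Delta_g\ge0$, with equality only for the probit link. The variable $B_\phi$ has the bridge distribution, that is,
\begin{equation}\label{bridge}
Eg(x+B_\phi)=g(\phi x)\qquad(x\in\mathbb R).
\end{equation}
Define
\[
t_\Delta=\begin{cases}0,&\Delta_g=0,\\[2pt]
2\sigma^2\Delta_g/(\Delta-\Delta_g),&0<\Delta_g<\Delta,\\[2pt]
\infty,&\Delta_g>0\text{ and }\Delta\le\Delta_g.\end{cases}
\]
For the logistic link $\sigma^2=\pi^2/3$ and $\Delta_g=6/5$, so $t_\Delta=4\pi^2/(5\Delta-6)$ when $\Delta>6/5$. For the complementary log-log link $t_\Delta=4\pi^2/(5\Delta-12)$ when $\Delta>12/5$.

We use a conditional moment statistic in the style of Bierens (1982). With $k(w,w')=\exp(-\|w-w'\|_1)$, reject $H_0$ when
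\begin{equation}\label{Mn}
M_n=\min_{\theta\in\Theta}\frac1n\sum_{i,j}\{Y_i-g(W_i^\T\theta)\}\{Y_j-g(W_j^\T\theta)\}k(W_i,W_j)>\frac1{4\alpha}.
\end{equation}
This test does not look at $X$.

\begin{tm}\label{tm3}
Suppose Assumption \ref{assd} holds.

(i) The test \eqref{Mn} has level $\alpha$ for all $n$ and $p$. For each $T\in(0,t_\Delta)$ there is a constant $C$, free of $n$, $p$ and $t$, such that its power is at least $1-C/(nt^2)$ throughout $\mathcal A(t)$ for all $0<t\le T$.

(ii) If $t>0$ and $t\ge t_\Delta$, the infimum over $\mathcal A(t)$ of the power of any level $\alpha$ test is at most $\alpha+Cn/p^{1/2}$, where $C$ is an absolute constant. This remains true if $\Sigma=\mathbb I_p$ is known.
\end{tm}

The rate $n^{-1/2}$ in (i) is sharp for $p\ge n$, by Theorem \ref{tm1} with $\Sigma=\mathbb I_p$ and $a=b=0$. So when $p/n^2\to\infty$, the fixed signal strengths that can be detected uniformly are exactly those in $(0,t_\Delta)$. For the probit link there are none. For the logistic link all of them can be detected if $\Delta\le6/5$, and only the weaker ones if $\Delta>6/5$.

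The last theorem locates the upper end of this window.

\begin{tm}\label{tm4}
Let the link be logistic, let $\Delta>6/5$, and put
\[
\phi_\Delta=\Bigl(\frac{5\Delta-6}{5\Delta+6}\Bigr)^{1/2},\qquad
\delta_n=\frac{(\log\log n)^3}{(\log n)^{2\phi_\Delta}} .
\]
There are constants $0<c_1<c_2$, depending only on $\Delta$, $R$ and the law of $W$, with the following properties.

(i) If $n^{1/2}t_n\to\infty$, the power of \eqref{Mn} tends to one uniformly over all $p$ and all $\mathcal A(t)$ with $t_n\le t\le t_\Delta-c_2\delta_n$.

(ii) If $p/n^2\to\infty$ and $t_n\ge t_\Delta-c_1\delta_n$, the infimum over $\mathcal A(t_n)$ of the power of any level $\alpha$ test is at most $\alpha+o(1)$.
\end{tm}

The rate has a simple interpretation. The pairs $(W_i,Y_i)$ reveal $N\asymp\log n$ moments of $\tanh(U/2)$, and so see the law of $U$ only up to $|U|\approx2\log N$. The bridge distribution has mass of order $N^{-2\phi}$ beyond that point. Moving this mass inward by a constant lowers the fourth moment by about $N^{-2\phi}\log^3N$.

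\section{DISCUSSION}

The gains over the $U$-statistic come from the distortion of the regression of $Y$ on $W$. They rely on a correctly specified link, since a wrong link also causes rejection. They also need a restriction on the dependence between $X$ and $W$, as the next example shows.

\begin{pn}\label{pn2}
Let $(W,Y)$ follow the null logistic model with $\gamma\in\Theta$, and let $X=(Y-EY)\beta+G$, where $G\sim N(0,\mathbb I_p)$ is independent of $(W,Y)$. Then \eqref{model} holds with coefficient $\beta$, and with $\gamma$ changed only in its intercept. If $\|\beta\|^2=o(p^{1/2}/n)$, every level $\alpha$ test has power at most $\alpha+o(1)$ for some direction of $\beta$.
\end{pn}

The exact envelope has been proved only for Gaussian designs with $t_n\to0$, and the two constants in Theorem \ref{tm4} are not matched. We report no numerical study. The constant $\kappa$ is small when $W^\T\gamma$ has a narrow range, and $d/n$ must then be large before \eqref{Tn} gains much.

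\appendix
\section*{APPENDIX}
\setcounter{section}{1}\setcounter{equation}{0}

The letters $c$ and $C$ denote positive constants that may change between occurrences. By Assumption \ref{asg} and Cauchy's estimates, every derivative of $g$ is bounded on $\mathbb R$.

\subsection*{Proof of Proposition \ref{pn1}}

For the probit link $h$ is affine, so $\kappa=0$ because $W$ contains an intercept. Conversely, let $\kappa(\gamma)=0$. Then $h(w^\T\gamma)=w^\T c(\gamma)$ on the support of $W$, which contains $S$. As $\gamma_2\ne0$, there are constants $u,v$ with $g''(x)=(u+vx)g'(x)$ on an interval, and so on $\mathbb R$ by analyticity. Thus $\log g'$ is a polynomial of degree at most two. Since $g'$ is a density, it is normal. \qed

\subsection*{Proofs of Theorems \ref{tm1} and \ref{tm2}}

\begin{la}\label{clt}
For each $n$ let $(\ell_i,\zeta_i)$, $i\le n$, be centered, independent and identically distributed in $\mathbb R\times\mathbb R^p$, and let $M=\operatorname{cov}(\zeta_i)$. Suppose $|\ell_i|\le C$, $E\ell_i^2\to1$, $\tr(M^4)=o\{\tr^2(M^2)\}$, and $E(v^\T\zeta_i)^4\le C(v^\T Mv)^2$ for all $v$. Then
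\[
\Bigl(n^{-1/2}\sum_i\ell_i,\ \ n^{-1}\{2\tr(M^2)\}^{-1/2}\sum_{i\ne j}\zeta_i^\T\zeta_j\Bigr)\to N(0,\mathbb I_2)
\]
in distribution.
\end{la}

\begin{proof}
Scale so that $\tr(M^2)=1$; then $\lambda_{\max}(M)\to0$. Put $S_i=\sum_{j<i}\zeta_j$ and $v=E(\ell_1\zeta_1)$. A linear combination of the two statistics is the sum of the martingale differences $xn^{-1/2}\ell_i+y\sqrt2\,n^{-1}\zeta_i^\T S_i$. Their conditional variances add up to
\[
x^2E\ell_1^2+2y^2n^{-2}\sum_iS_i^\T MS_i+2\sqrt2\,xy\,n^{-3/2}\sum_iv^\T S_i .
\]
Minkowski's inequality in the eigenbasis of $M$ gives $E(\zeta_1^\T M\zeta_1)^2\le C$. Hence $S_i^\T MS_i$ has mean $i-1$ and variance at most $Cn+2n^2\tr(M^4)=o(n^2)$. Also $\|v\|^2\le C\lambda_{\max}(M)$, so $E(v^\T S_i)^2=o(n)$. The display therefore tends to $x^2+y^2$ in probability.

Finally, $E(\zeta_i^\T S_i)^4\le CE(S_i^\T MS_i)^2\le Cn^2$, so the fourth moments of the differences add up to $O(1/n)$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) applies.
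\end{proof}

\noindent\emph{Step 1: the closest null.} Let $U\sim N(0,t_n)$. For the probit link, choose $\gamma_n^0\to\gamma$ such that $Eg(w^\T\gamma_n+U)=g(w^\T\gamma_n^0)$ on the support of $W$. This is possible because a convolution of normal laws is normal. For other links put $\gamma_n^0=\gamma_n+t_nc(\gamma)$; here $\kappa>0$, so $t_n=O(n^{-1/2})$. Write
\[
\eta=W^\T\gamma_n^0,\qquad r=h(\eta)-W^\T c(\gamma_n^0),\qquad f(W,u)=g(W^\T\gamma_n+u)-g(\eta).
\]
In both cases, uniformly in $W$,
\begin{equation}\label{marg}
E\{f(W,U)\mid W\}=t_ng'(\eta)r+o(n^{-1/2}).
\end{equation}
For the probit link both the left side and $r$ vanish. Otherwise \eqref{marg} follows by Taylor expansion.

Let $P_0$ be the law of the sample at $(\gamma_n^0,0)$, and let $e_i=\{Y_i-g(\eta_i)\}\psi(\eta_i)$. Define
\[
Q_1=\frac{\sum_{i\ne j}e_ie_jX_i^\T X_j}{n\I\{2\tr(\Sigma^2)\}^{1/2}},\qquad Q_2=(n\kappa)^{-1/2}\sum_ie_ir_i .
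\]
For the probit link $b=0$, and $Q_2$ is omitted everywhere below.

\medskip\noindent\emph{Step 2: limit laws.} Under $P_0$, Lemma \ref{clt} gives $(Q_1,Q_2)\to N(0,\mathbb I_2)$.

By the trace condition, $\xi^\T\Sigma\xi/\tr(\Sigma)$ and $\xi^\T\Sigma^2\xi/\tr(\Sigma^2)$ tend to one in probability. To treat the $\Pi_n$-mixture, it therefore suffices to consider deterministic sequences $\beta$ with
\[
\beta^\T\Sigma\beta=t_n,\qquad \beta^\T\Sigma^2\beta=\{1+o(1)\}\,t_n\tr(\Sigma^2)/\tr(\Sigma).
\]
At $(\gamma_n,\beta)$, Gaussian integration by parts gives
\[
v_n:=E(eX)=\Sigma\beta\,E\{\psi(\eta)g'(W^\T\gamma_n+X^\T\beta)\}=\{\I+o(1)\}\Sigma\beta .
\]
The variable $e$ is bounded, and $|E(e^2\mid W,X)-\omega(\eta)|\le C(t_n+|X^\T\beta|)$. Hence $M=\operatorname{cov}(eX)$ lies between $\{\I-o(1)\}\Sigma$ and $\{\I+o(1)\}\Sigma$ in the semidefinite order. Lemma \ref{clt} thus applies to $\zeta_i=e_iX_i-v_n$, with $\tr(M^2)/\tr(\Sigma^2)\to\I^2$.

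We have $EQ_1=(n-1)\|v_n\|^2/[\I\{2\tr(\Sigma^2)\}^{1/2}]\to a$. The linear Hoeffding term of $Q_1$ has variance at most
\[
\frac{Cn\lambda_{\max}(\Sigma)\|v_n\|^2}{\tr(\Sigma^2)}\le\frac{C\lambda_{\max}(\Sigma)}{\tr^{1/2}(\Sigma^2)}\to0 .
\]
By \eqref{marg}, $EQ_2\to b$, and the variance of $er$ tends to $\kappa$. Therefore $(Q_1,Q_2)\to N\{(a,b),\mathbb I_2\}$ under the mixture.

\medskip\noindent\emph{Step 3: the second moment.} Condition $\xi$ on the event $\xi^\T\Sigma\xi\ge\tr(\Sigma)/2$. This changes $\Pi_n$ by $o(1)$ in total variation. Let $L_n$ be the likelihood ratio of the resulting mixture to $P_0$. For two independent draws put $\rho=\beta^\T\Sigma\beta'/t_n$. Then
\[
E_0L_n^2=E\{1+K(\rho)\}^n,\qquad K(\rho)=E_{W,X}\frac{f(W,X^\T\beta)f(W,X^\T\beta')}{g(\eta)\{1-g(\eta)\}} .
\]
Expanding $f$ in Hermite polynomials of its second argument gives $K(\rho)=\sum_{j\ge0}K_j\rho^j$ with $K_j\ge0$. By \eqref{marg}, $nK_0\to b^2$. Integration by parts gives $K_1=t_n\{\I+o(1)\}$. Since $f(W,u)$ is within $Cu^2$ of an affine function of $u$, we have $\sum_{j\ge2}K_j\le Ct_n^2$. As $nt_n=O(d^{1/2})$ and $t_n\to0$,
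\[
nK(\rho)\le b^2+o(1)+\sqrt2\,a\,d^{1/2}\rho+o(1)\,d^{1/2}|\rho| .
\]

Now $d^{1/2}\rho\to N(0,1)$. On the conditioning events, $d^{1/2}|\rho|\le2|\xi^\T\Sigma\xi'|/\tr^{1/2}(\Sigma^2)$. If $\lambda_j$ are the eigenvalues of $\Sigma$, then without conditioning
\[
E\exp\Bigl\{\frac{x\,\xi^\T\Sigma\xi'}{\tr^{1/2}(\Sigma^2)}\Bigr\}=\prod_j\Bigl\{1-\frac{x^2\lambda_j^2}{\tr(\Sigma^2)}\Bigr\}^{-1/2}\to e^{x^2/2}
\]
for each fixed $x$. This gives uniform integrability, and so $\limsup E_0L_n^2\le e^{s^2}$, where $s=(a^2+b^2)^{1/2}$.

\medskip\noindent\emph{Step 4: the envelope.} Let $Q=aQ_1+bQ_2$, $F(x)=e^{x-s^2/2}$, $F_j=\min(F,j)$ and $G\sim N(0,s^2)$. By Step 2, $Q$ tends to $N(0,s^2)$ under $P_0$ and to $N(s^2,s^2)$ under the mixture. Thus $E_0\{L_nF_j(Q)\}\to E\{F(G)F_j(G)\}$. Since $EF(G)^2=e^{s^2}$, Step 3 yields
\[
\limsup_nE_0\{L_n-F_j(Q)\}^2\le E\{F(G)-F_j(G)\}^2 ,
\]
and the right side tends to zero as $j\to\infty$. Hence $L_n\to F(G)$ in distribution under $P_0$, and $L_n$ is uniformly integrable.

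For a test $\Psi_n$ of asymptotic level $\alpha$ and any $x>0$,
\[
E_0(\Psi_nL_n)\le xE_0\Psi_n+E_0(L_n-x)_+\le x\alpha+E\{F(G)-x\}_++o(1).
\]
At $x=F(sz_\alpha)$ the right side is $\Phi(s-z_\alpha)+o(1)$. This proves Theorem \ref{tm1}.

\medskip\noindent\emph{Step 5: the fitted statistics.} Work under the null at any sequence $\gamma_n^0\to\gamma$, with $e_i$, $r_i$, $Q_1$ and $Q_2$ defined from it. The null model is smooth, identifiable and of fixed dimension. So $\hat\gamma-\gamma_n^0=O_p(n^{-1/2})$, and $\sum_i\hat e_iW_i=0$ with probability tending to one. Put
\[
\sigma_U=\I\{2\tr(\Sigma^2)\}^{1/2},\qquad\sigma_D=2(\kappa/n)^{1/2}\tr(\Sigma).
\]

The $X_i$ are independent of all the pairs $(W_j,Y_j)$. Conditionally on these pairs, $\widetilde U_n-\sigma_UQ_1$ is centered, with variance
\[
2n^{-2}\tr(\Sigma^2)\sum_{i\ne j}(\hat e_i\hat e_j-e_ie_j)^2=O_p(\sigma_U^2/n).
\]
In the same way, replacing $\|X_i\|^2$ by $\tr(\Sigma)$ changes $D_n$ by $O_p(\sigma_Un^{-1/2})$. By the score equation,
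\[
n^{-1}\sum_i\hat e_ih(\hat\eta_i)=n^{-1}\sum_i\hat e_i\{h(\hat\eta_i)-W_i^\T c(\gamma_n^0)\}.
\]
For the probit link this is zero. For other links, regard the right side as a function of $\hat\gamma$. Its Hessian is bounded, and its gradient at $\gamma_n^0$ has mean $-E\{\omega(\eta)rW\}=0$. It therefore equals $n^{-1}\sum_ie_ir_i+O_p(1/n)$. Consequently
\[
\widetilde U_n=\sigma_U\{Q_1+o_p(1)\},\qquad D_n=\sigma_DQ_2+o_p(\sigma_U+\sigma_D).
\]

Given the pairs, $\widehat R_n$ has mean $\{\I^2+o_p(1)\}\tr(\Sigma^2)$ and variance $O\{\tr^2(\Sigma^2)/n\}$. Also $\hat\tau/\tr(\Sigma)\to1$ and $\hat\kappa\to\kappa$ in probability, and $\hat\kappa=0$ for the probit link. The two standardized statistics are thus
\[
\frac{\sigma_UQ_1+\sigma_DQ_2}{(\sigma_U^2+\sigma_D^2)^{1/2}}+o_p(1)\qquad\text{and}\qquad Q_1+o_p(1),
\]
which gives the asymptotic levels. By Step 3 the mixture is contiguous to $P_0$, so these expansions hold under it as well. Since $\sigma_D/\sigma_U=b_n/a_n$, Step 2 gives the limits $N(s,1)$ and $N(a,1)$. This proves Theorem \ref{tm2}. \qed

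\subsection*{Proof of Theorem \ref{tm3}}

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, and write $\|f\|_*=\|E\{f(W)k(W,\cdot)\}\|_{\mathcal H}$. Then $\|f\|_*\le E|f(W)|$. For an alternative with $U=X^\T\beta$, put
\[
m(w)=Eg(w^\T\gamma+U),\qquad g_\theta(w)=g(w^\T\theta),\qquad \mathsf D=\min_{\theta\in\Theta}\|m-g_\theta\|_* .
\]

\begin{la}\label{norm}
The map $\|\cdot\|_*$ is a norm on the continuous functions on the support of $W$. If $|f|\le1$ and $f$ has a bounded Lipschitz constant, then $\|f\|_*\ge c\,(\sup_S|f|)^{1+3q/2}$.
\end{la}

\begin{proof}
The space $\mathcal H$ is the $q$-fold tensor product of the Sobolev space with squared norm $\frac12\int(u^2+u'^2)$. For $0<s\le1$ it contains $u(w)=\prod_l(1-|w_l-w_l^0|/s)_+$, with norm at most $Cs^{-q/2}$. By the reproducing property,
\[
|E\{f(W)u(W)\}|\le Cs^{-q/2}\|f\|_* .
\]
If $f(w^0)\ne0$ at a support point, the left side is positive for small $s$. This proves the first claim. For the second, take $w^0\in S$ and $s=c|f(w^0)|$. Then $f/f(w^0)\ge1/2$ wherever $u>0$, and $Eu(W)\ge cs^q$ by Assumption \ref{asW}.
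\end{proof}

\begin{la}\label{limit}
Consider alternatives with signals $t_j\to t\in(0,\infty)$ and nuisance parameters $\gamma^{(j)}\to\gamma$. Suppose that $\theta^{(j)}\to\theta$ and $\|m_j-g_{\theta^{(j)}}\|_*\to0$. Then $t\ge t_\Delta$, and $w^\T\theta=\phi\,w^\T\gamma$ on $S$, where $\phi=\sigma/(\sigma^2+t)^{1/2}$.
\end{la}

\begin{proof}
Along a subsequence $U_j\to U$ in distribution. The limit satisfies \eqref{mom}, by uniform integrability and Fatou's lemma. By Lemma \ref{norm}, $Eg(w^\T\gamma+U)=g(w^\T\theta)$ on $S$. As $\gamma_2\ne0$, there are constants $a_0$ and $\phi$ such that $Eg(x+U)=g(a_0+\phi x)$ on an interval. By analyticity this holds on $\mathbb R$, and $\phi>0$ because the left side is strictly increasing.

So $\varepsilon-U$, with independent terms, has the law of $(\varepsilon-a_0)/\phi$. Comparing means gives $a_0=0$. Comparing variances gives $\sigma^2+t=\sigma^2/\phi^2$. Comparing fourth cumulants gives
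\begin{equation}\label{kurt}
EU^4-3t^2=\Delta_g\sigma^4(\phi^{-4}-1)=\Delta_g(t^2+2\sigma^2t).
\end{equation}
The right side is at most $\Delta t^2$ exactly when $t\ge t_\Delta$.
\end{proof}

\begin{la}\label{hide}
Let $U$ satisfy \eqref{mom} with $t>0$, and let $\gamma\in\Theta_1$. Let $P^\circ$ be the law of a sample in which $\pr(Y=1\mid W)=m(W)$ and $X\sim N(0,\mathbb I_p)$ is independent of $(W,Y)$. Some mixture of sample laws from $\mathcal A(t)$, all with $\Sigma=\mathbb I_p$, is within total variation distance $Cn/p^{1/2}$ of $P^\circ$. The constant is absolute.
\end{la}

\begin{proof}
We may assume $p\ge4n$. Let $z_1=U/t^{1/2}$, and let $z_2,\dots,z_p$ be standard normal. Draw $\Gamma$ once from the Haar measure on the orthogonal group, and let $\beta$ be $t^{1/2}$ times its first column. Then $X^\T\beta=U$, so the pairs $(W_i,Y_i)$ have the same law as under $P^\circ$.

Let $v\in\mathbb R^n$ hold the $n$ values of $z_1$. Given $v$ and the pairs, the design matrix is $(v,G)\Gamma^\T$, where $G$ is an $n\times(p-1)$ standard normal matrix. Call its law $P_v$. Since $\Gamma$ is Haar distributed, $P_v$ is obtained from the law of $vv^\T+GG^\T$ through a Markov kernel that does not depend on $v$.

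To compare $vv^\T+GG^\T$ with $GG^\T$, rotate $v$ onto the first axis. Then only the $(1,1)$ entry differs, by $\|v\|^2$. In the Wishart matrix $GG^\T$, this entry is a function of the other entries plus an independent $\chi^2_{p-n}$ variable (Muirhead, 1982, Theorem 3.2.10). That variable has a unimodal density bounded by $Cp^{-1/2}$. So the two Gram laws are within $C\|v\|^2p^{-1/2}$, and
\[
\mathrm{TV}(P_v,P_{v'})\le C(\|v\|^2+\|v'\|^2)\,p^{-1/2}.
\]
The standard normal design is the average of $P_{v'}$ over $v'\sim N(0,\mathbb I_n)$. Since $E\|v\|^2=E\|v'\|^2=n$, the lemma follows.
\end{proof}

\noindent\emph{Part (i).} Under $H_0$, the criterion in \eqref{Mn} is nonnegative and has mean at most $1/4$ at $\theta=\gamma$. Markov's inequality gives the level.

The criterion is the squared $\mathcal H$-norm of $n^{-1/2}\sum_i\{Y_i-g_\theta(W_i)\}k(W_i,\cdot)$. Let $\mathbb G_n(\theta)$ be this element minus its mean. It and its $\theta$-derivatives of order at most $q$ have second moments bounded by $C$. Sobolev's inequality on a cube containing $\Theta$ gives $E\sup_\Theta\|\mathbb G_n\|_{\mathcal H}^2\le C$. Since $M_n^{1/2}\ge n^{1/2}\mathsf D-\sup_\Theta\|\mathbb G_n\|_{\mathcal H}$,
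\begin{equation}\label{typeII}
\pr\{M_n\le1/(4\alpha)\}\le C/(n\mathsf D^2).
\end{equation}

It remains to prove $\mathsf D\ge ct$ for $0<t\le T$. If this fails, there are alternatives and points $\theta^{(j)}\in\Theta$ with $\|m_j-g_{\theta^{(j)}}\|_*=o(t_j)$. We may assume that $(t_j,\gamma^{(j)},\theta^{(j)})$ converges to some $(t,\gamma,\theta)$. Since $t\le T<t_\Delta$, Lemma \ref{limit} forces $t=0$. Then $g_\gamma=g_\theta$ on the support of $W$, so $\theta=\gamma$. As $E|U_j|^3\le Ct_j^{3/2}$, we have uniformly on that support
\[
m_j(w)-g_{\theta^{(j)}}(w)=g'(w^\T\gamma)\bigl\{t_jh(w^\T\gamma)-w^\T(\theta^{(j)}-\gamma^{(j)})\bigr\}+o\bigl(t_j+\|\theta^{(j)}-\gamma^{(j)}\|\bigr).
\]
The link is not probit, because $t_\Delta>0$. By Proposition \ref{pn1}, the functions $h(w^\T\gamma),w_1,\dots,w_q$ are linearly independent on the support. The leading term therefore has norm at least $c(t_j+\|\theta^{(j)}-\gamma^{(j)}\|)$, a contradiction.

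\medskip\noindent\emph{Part (ii).} Take any $\gamma\in\Theta_1$, $\phi=\sigma/(\sigma^2+t)^{1/2}$ and $U=B_\phi$. The cumulant identities leading to \eqref{kurt} show that $U$ satisfies \eqref{mom}. By \eqref{bridge}, $P^\circ$ is the null law with parameter $\phi\gamma\in\Theta$. Apply Lemma \ref{hide}. \qed

\subsection*{Proof of Theorem \ref{tm4}}

For the logistic link, $B_\phi$ has density $\sin(\pi\phi)/[2\pi\{\cosh(\phi u)+\cos(\pi\phi)\}]$ (Wang and Louis, 2003). Its variance is $\tau_\phi=\pi^2(\phi^{-2}-1)/3$, which equals $t_\Delta$ at $\phi=\phi_\Delta$. By \eqref{kurt}, $EB_\phi^4=H(\tau_\phi)$, where
\begin{equation}\label{H}
H(t)=\tfrac{21}5t^2+\tfrac{4\pi^2}5t,\qquad H(t)-(3+\Delta)t^2=(\Delta-\tfrac65)\,t\,(t_\Delta-t).
\end{equation}
For a random variable $V$ write $\mathsf m_j(V)=E\tanh^j(V/2)$. With $y=\tanh(x/2)$, the addition formula for $\tanh$ gives
\begin{equation}\label{series}
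2Eg(x+V)-1=E\frac{y+\tanh(V/2)}{1+y\tanh(V/2)}=y+(1-y^2)\sum_{j\ge0}(-y)^j\mathsf m_{j+1}(V).
\end{equation}
As a function of $y$, this is holomorphic and bounded by one on the unit disc.

\begin{la}\label{edge}
The following hold for all large $N$, uniformly for $\phi$ in a compact subset of $(0,1)$.

(a) Let $EV^4<\infty$ and $|\mathsf m_j(V)-\mathsf m_j(B_\phi)|\le100^{-N}$ for $j<2N$. For real monic quartic polynomials $f$ with bounded coefficients,
\[
Ef(B_\phi)-Ef(V)\le CN^{-2\phi}\log^3N .
\]

(b) There is a symmetric, finitely supported variable $V_{\phi,N}$, with variance continuous in $\phi$, such that $\mathsf m_j(V_{\phi,N})=\mathsf m_j(B_\phi)$ for $j<2N$ and
\[
0\le\tau_\phi-EV_{\phi,N}^2\le CN^{-2\phi}\log N,\qquad H(\tau_\phi)-EV_{\phi,N}^4\ge cN^{-2\phi}\log^3N .
\]
\end{la}

\begin{proof}
Let $\mu$ and $\nu$ be the laws of $\tanh(B_\phi/2)$ and $\tanh(V/2)$. The density of $\mu$ is symmetric and lies between two constant multiples of $(1-x^2)^{\phi-1}$. Hence
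\begin{equation}\label{stj}
\int\frac{\mu(dx)}{s-x}\asymp(s-1)^{\phi-1}\qquad(1<s\le2).
\end{equation}

The function $u(x)=\log\{(1+x)/(1-x)\}$ is holomorphic off the real rays $|x|\ge1$. It is bounded at infinity and has logarithmic singularities at $\pm1$. Its boundary value from above at $s>1$ is $v+i\pi$, where $v=v(s)=\log\{(s+1)/(s-1)\}$. For a real polynomial $f$, Cauchy's formula applied to $[f\{u(x)\}-f(0)]/x$ gives, for $-1<x<1$,
\[
f\{u(x)\}=f(0)+\sum_\pm\int_1^\infty J_\pm(s)\Bigl(\frac1{s\mp x}-\frac1s\Bigr)ds,\qquad J_\pm(s)=\frac1\pi\operatorname{Im}f\{\pm(v+i\pi)\}.
\]
If $f$ has degree at most four, the integrals of the absolute values are at most $C\{1+u(x)^4\}$. By Fubini's theorem,
\begin{equation}\label{rep}
Ef(B_\phi)-Ef(V)=\sum_\pm\int_1^\infty J_\pm(s)\Lambda_\pm(s)\,ds,\qquad\Lambda_\pm(s)=\int\frac{(\mu-\nu)(dx)}{s\mp x}.
\end{equation}

(a) For a monic quartic, $J_\pm=4v^3+O(1+v^2)$. Choose a constant $s_0\in(1,2]$ such that $v^3\le J_\pm\le5v^3$ on $(1,s_0]$. On $[s_0,\infty)$ the $J_\pm$ are bounded, and expansion in powers of $x/s$ gives $|\Lambda_\pm(s)|\le Cs^{-2}(100^{-N}+s_0^{-2N})$. This range contributes $O(e^{-cN})$ to \eqref{rep}.

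For $1<s\le s_0$, let $T_N$ be the Chebyshev polynomial and put
\[
P_s(x)=\frac{1-T_N(x)^2/T_N(s)^2}{s-x}.
\]
This is a polynomial of degree $2N-1$, and $P_s(x)\le1/(s-x)$ on $[-1,1]$. The absolute coefficients of $T_N$ add up to at most $3^N$. For $j\le2N$, those of $(s^j-x^j)/(s-x)$ add up to at most $2N4^N$. As $T_N(s)\ge1$, those of $P_s$ add up to at most $2N36^N$.

We have $|T_N|\le1$ on $[-1,1]$ and $T_N(s)\ge\frac12\exp\{N(s-1)^{1/2}\}$. Therefore, by \eqref{stj},
\begin{align}
\Lambda_+(s)&\le\int\Bigl\{\frac1{s-x}-P_s(x)\Bigr\}\mu(dx)+\int P_s\,d(\mu-\nu)\notag\\
&\le C(s-1)^{\phi-1}e^{-2N\sqrt{s-1}}+2N(0.36)^N.\label{upper}
\end{align}
The same bound holds for $\Lambda_-$, by reflection. Since $J_\pm\ge0$ in this range, (a) follows from
\[
\int_0^1\{1+\log(1/z)\}^lz^{\phi-1}e^{-2N\sqrt z}\,dz\le CN^{-2\phi}\log^lN\qquad(l=1,3).
\]

(b) Let $\nu$ be the $N$-point Gauss quadrature rule for $\mu$, and let $V_{\phi,N}=u(x)$ with $x\sim\nu$. The rule is a symmetric probability measure on $(-1,1)$ and is exact up to degree $2N-1$. Its nodes and weights are continuous in the moments of $\mu$. It underestimates the integral of any function whose $2N$th derivative is positive. See Szeg\H o (1975) for Gauss quadrature and for the Jacobi polynomials used below. Thus $\Lambda_+=\Lambda_-\ge0$ on $(1,\infty)$. For $f(u)=u^2$ we have $J_\pm=2v$, so \eqref{rep}, \eqref{upper} and the bound on $[s_0,\infty)$ give the claim on the variance.

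Next we bound the largest node $x_*$. Let $\ell$ be its Lagrange polynomial, of degree $N-1$. Let $y_*$ be the largest zero of the Jacobi polynomial $P$ of degree $N$ for the weight $(1-x^2)^{\phi-1}$. Exactness of the Gauss rules for the two weights gives
\[
1-x_*=\frac{\int(1-x)\ell^2\,d\mu}{\int\ell^2\,d\mu}\ge c\,\frac{\int(1-x)\ell^2(1-x^2)^{\phi-1}dx}{\int\ell^2(1-x^2)^{\phi-1}dx}\ge c(1-y_*).
\]
The equation $(1-x^2)P''-2\phi xP'+N(N+2\phi-1)P=0$ shows that
\[
\frac1{1-y_*}\le\frac{P'(1)}{P(1)}=\frac{N(N+2\phi-1)}{2\phi}.
\]
Hence $1-x_*\ge cN^{-2}$. Using $\Lambda_+(1+N^{-2})\ge0$ and \eqref{stj}, we get for every $s>1$
\[
\int\frac{\nu(dx)}{s-x}\le C\int\frac{\nu(dx)}{1+N^{-2}-x}\le CN^{2-2\phi}.
\]
By \eqref{stj} again, $\Lambda_+(s)\ge c(s-1)^{\phi-1}$ when $s-1\le c'N^{-2}$, for a small constant $c'$.

Now take $f(u)=u^4$ in \eqref{rep}. The range $s-1\le c'N^{-2}$ contributes at least $cN^{-2\phi}\log^3N$. The rest of $(1,s_0]$ contributes a nonnegative amount, and $[s_0,\infty)$ contributes $O(e^{-cN})$. This proves (b).
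\end{proof}

\noindent\emph{Part (i).} Theorem \ref{tm3} covers $t\le t_\Delta/2$. By \eqref{typeII}, it suffices to prove the following for large $n$: every alternative with $t_\Delta/2\le t\le t_\Delta$ and $\mathsf D\le n^{-1/4}$ satisfies $t_\Delta-t\le C\delta_n$.

Take such an alternative, and let $\theta$ attain $\mathsf D$. On $S$ write $w^\T\theta=a_0+\phi\,w^\T\gamma$. By Lemma \ref{limit} and compactness, $\phi\to\phi_\Delta$ and $a_0\to0$, uniformly over these alternatives. Put $\vartheta=-a_0/\phi$ and $V=U+\vartheta$. Lemma \ref{norm} and \eqref{bridge}, with $x=w^\T\gamma-\vartheta$, give
\[
|Eg(x+V)-Eg(x+B_\phi)|\le Cn^{-c}
\]
on an interval of $x$ that has length at least $c$ and lies in a fixed bounded set.

The difference of the two functions \eqref{series} is thus bounded by $2$ on the unit disc, and by $Cn^{-c}$ on one of finitely many fixed real intervals inside it. Apply the two-constants theorem (Ransford, 1995, Theorem 4.3.7) to the disc slit along that interval. It bounds the difference by $Cn^{-c'}$ on $|y|\le1/2$. Dividing by $1-y^2$ and using Cauchy's estimates,
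\[
|\mathsf m_j(V)-\mathsf m_j(B_\phi)|\le C2^jn^{-c'} .
\]
So Lemma \ref{edge}(a) applies with $N=\lfloor c''\log n\rfloor$, for a small constant $c''$.

Let $\lambda=H'(t)-\sgn(\tau_\phi-t)$ and
\[
f(u)=(u-\vartheta)^4-\lambda(u-\vartheta)^2-\sgn(\vartheta)(u-\vartheta).
\]
By \eqref{mom}, $Ef(V)\le(3+\Delta)t^2-\lambda t$. Since $B_\phi$ is symmetric, $\vartheta\to0$ and $H$ is convex, for large $n$
\begin{align*}
Ef(B_\phi)&=H(\tau_\phi)-\lambda\tau_\phi+|\vartheta|+(6\tau_\phi-\lambda)\vartheta^2+\vartheta^4\\
&\ge H(\tau_\phi)-\lambda\tau_\phi\ \ge\ H(t)-\lambda t+|\tau_\phi-t| .
\end{align*}
Lemma \ref{edge}(a) and \eqref{H} now give
\[
(\Delta-\tfrac65)\,t\,(t_\Delta-t)+|\tau_\phi-t|\le CN^{-2\phi}\log^3N .
\]
Both terms on the left are nonnegative. Hence $|\tau_\phi-t_\Delta|=o(1/\log N)$, and so $|\phi-\phi_\Delta|\log N\to0$. We may therefore replace $\phi$ by $\phi_\Delta$ on the right. This yields $t_\Delta-t\le C\delta_n$.

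\medskip\noindent\emph{Part (ii).} Theorem \ref{tm3} covers $t_n\ge t_\Delta$, so let $t=t_n\in[t_\Delta-c_1\delta_n,t_\Delta]$, with $c_1\le1$. Fix $\gamma\in\Theta_1$. On the support of $W$ we have $|\tanh(w^\T\gamma/2)|\le y_0<1$. Choose $N\asymp\log n$ such that $2y_0^{2N-1}\le n^{-2}$.

Let $\phi$ vary so that $\tau_\phi$ covers $[t,\,t+C'N^{-2\phi_\Delta}\log N]$, where $C'$ is a large constant. Throughout this range $N^{-2\phi}/N^{-2\phi_\Delta}\to1$. By Lemma \ref{edge}(b) and the intermediate value theorem, some such $\phi$ has $EV_{\phi,N}^2=t$. Put $U=V_{\phi,N}$. For large $n$,
\[
EU^4\le H(\tau_\phi)-cN^{-2\phi}\log^3N\le H(t)-c'\delta_n\le(3+\Delta)t^2+(Cc_1-c')\delta_n ,
\]
where $c'$ and $C$ do not depend on $c_1$. So $U$ satisfies \eqref{mom} if $c_1$ is small.

By \eqref{series}, \eqref{bridge} and the matching of moments, $|m(w)-g(\phi w^\T\gamma)|\le2y_0^{2N-1}\le n^{-2}$. The law $P^\circ$ of Lemma \ref{hide} is therefore within total variation distance $1/n$ of the null law with parameter $\phi\gamma$. The infimum of the power over $\mathcal A(t)$ is at most $\alpha+1/n+Cn/p^{1/2}$. \qed

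\subsection*{Proof of Proposition \ref{pn2}}

By Bayes' formula, the log odds of $Y=1$ given $(W,X)$ are $W^\T\gamma+X^\T\beta+(EY-\frac12)\|\beta\|^2$. Give $\beta$ a uniform direction. The likelihood ratio of the mixture to the law at $\beta=0$ has second moment
\[
E\exp\Bigl\{\beta^\T\beta'\sum_i(Y_i-EY)^2\Bigr\}\le\exp\{n^2\|\beta\|^4/(2p)\},
\]
because a coordinate of a uniform unit vector has moment generating function at most $\exp\{x^2/(2p)\}$. The bound tends to one, so the total variation distance tends to zero. \qed

\section*{REFERENCES}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bierens, H. J. (1982). Consistent model specification tests. \emph{Journal of Econometrics}, {\bf 20}, 105--134.

Chen, J., Li, Q. and Chen, H. Y. (2023). Testing generalized linear models with high-dimensional nuisance parameters. \emph{Biometrika}, {\bf 110}, 83--99.

Chen, S. X. and Guo, B. (2014). Tests for high dimensional generalized linear models. arXiv:1402.4882.

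Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{Proceedings of the 58th IEEE Symposium on Foundations of Computer Science}, 73--84.

Goeman, J. J., van de Geer, S. A. and van Houwelingen, H. C. (2006). Testing against a high dimensional alternative. \emph{Journal of the Royal Statistical Society, Series B}, {\bf 68}, 477--493.

Goeman, J. J., van Houwelingen, H. C. and Finos, L. (2011). Testing against a high-dimensional alternative in the generalized linear model: asymptotic type I error control. \emph{Biometrika}, {\bf 98}, 381--390.

Guo, B. and Chen, S. X. (2016). Tests for high dimensional generalized linear models. \emph{Journal of the Royal Statistical Society, Series B}, {\bf 78}, 1079--1102.

Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

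Hung, E. K. H. (2026). Minimax signal detection in regression under differential privacy. arXiv:2611.04064.

Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. \emph{Electronic Journal of Statistics}, {\bf 4}, 1476--1526.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

le Cessie, S. and van Houwelingen, H. C. (1995). Testing the fit of a regression model via score tests in random effects models. \emph{Biometrics}, {\bf 51}, 600--614.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, {\bf 113}, 221--253.

Lin, X. (1997). Variance component testing in generalised linear models with random effects. \emph{Biometrika}, {\bf 84}, 309--326.

Ma, R., Cai, T. T. and Li, H. (2021). Global and simultaneous hypothesis testing for high-dimensional logistic regression models. \emph{Journal of the American Statistical Association}, {\bf 116}, 984--998.

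Muirhead, R. J. (1982). \emph{Aspects of Multivariate Statistical Theory}. Wiley.

Mukherjee, R., Pillai, N. S. and Lin, X. (2015). Hypothesis testing for high-dimensional sparse binary regression. \emph{The Annals of Statistics}, {\bf 43}, 352--381.

Pregibon, D. (1980). Goodness of link tests for generalized linear models. \emph{Applied Statistics}, {\bf 29}, 15--24.

Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}. Cambridge University Press.

Steutel, F. W. and van Harn, K. (2004). \emph{Infinite Divisibility of Probability Distributions on the Real Line}. Marcel Dekker.

Szeg\H o, G. (1975). \emph{Orthogonal Polynomials} (4th edition). American Mathematical Society.

Wang, Z. and Louis, T. A. (2003). Matching conditional and marginal shapes in binary random intercept models using a bridge distribution function. \emph{Biometrika}, {\bf 90}, 765--775.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{The Annals of Statistics}, {\bf 48}, 1981--2007.

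Yang, W., Guo, X. and Zhu, L. (2022). Score function-based tests for ultrahigh-dimensional linear models. arXiv:2212.08446.

Zeger, S. L., Liang, K.-Y. and Albert, P. S. (1988). Models for longitudinal data: a generalized estimating equation approach. \emph{Biometrics}, {\bf 44}, 1049--1060.

\endgroup
\end{document}
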